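# SHARP SAMPLE SIZES FOR CERTIFIED GAIN AT TYPICAL TARGETS UNDER PARTIAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial observations can certify that an update improves the log score in every compatible latent world. Under a trust budget $b$, order $b/G^2$ observations are known to certify half of the best gain $G$. We show that this order is necessary at a special target and determine how far it falls at typical ones. Let a partition have $m$ outcomes, draw the observed law uniformly from the simplex, and fix a window of gains with logarithmic length $\Lambda\ge1$. For every compact set of updates, we give a certificate that is valid at level $\eta$ for all targets. The probability that the best gain lies in the window and the certificate loses more than a fraction $\epsilon\le1/2$ of it is at most $\delta\ge2\eta$ after
$$O\big(m^2\Lambda^2\log(1/\eta)/(\epsilon\delta)^2\big)$$
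observations, with an absolute constant. For $\delta\le1/80$, a family on $2m$ states forces every valid certificate to use this many. At typical targets, the ratio $b/G^2$ is thus replaced by its squared logarithm. For a fixed subanalytic set of updates near the reference, the sample size can be made independent of the budgets. For one set defined with exponentiation, order $\log^2(1/b)$ observations are necessary throughout an open set of targets. All results concern sample size, not computation.

## 1 INTRODUCTION

A forecaster has a list of permitted revisions to her model of rain and sprinklers, and a diary that records only whether each morning was wet. She must choose a revision and announce how much it improves the log score, however the wet mornings came about. When only small revisions are permitted, the best improvement may be minute. Must the diary then be enormous?

Anonymous (2027), cited below as AF, studies the best worst world gain $G$ under a trust budget $b$ and an audit budget $\beta$. When $G\asymp b^\gamma$, AF certifies half of this gain from order $b^{1-2\gamma}$ observations. It notes that the bound can be conservative, that its constants can be vacuous, and that it has no matching lower bound. We determine how much improvement is possible. Our certificates remain valid at every observed law; only their power is averaged over a random one.

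Table 1: Observations needed to certify half of the best gain, for a fixed interface and fixed error probabilities.

| Setting | Sufficient | Necessary in an example |
|---|---|---|
| Prescribed target, subanalytic set | $O(b/G^2)$ (AF) | Proposition 5.3 |
| Random target, any compact set, gain at least $g$ | $O(\log^2(2+\sqrt b/g))$ (Corollary 3.2) | Theorem 4.1, Proposition 5.2 |
| Random target, one fixed subanalytic set | $O(1)$ (Corollary 5.1) | |

We prove three groups of results.

- **A bound free of scale** (Section 3). For a uniform target on $m$ outcomes, any given threshold separates the certified gain from the best gain with probability $O(m\sqrt{\log(2/\eta)/n})$, outside one event of probability $\eta$ (Theorem 3.1). The constant is absolute, however small the threshold and however irregular the compact set of updates. Integrating over thresholds gives the sample size in the abstract (Corollary 3.2).
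- **A matching lower bound** (Section 4). For $\delta\le1/80$, no valid certificate improves that sample size by more than an absolute factor, jointly in $m,\Lambda,\epsilon,\delta,\eta$ (Theorem 4.1). On the same family, with the other parameters fixed, the certificate of AF reports zero until $n$ is of order $m^5$, whereas order $m^2$ suffices.
- **The role of tame geometry** (Section 5). Under the subanalytic assumption of AF, typical targets need a sample size independent of both budgets (Corollary 5.1). This fails for a set definable in an o-minimal structure with exponentiation (Proposition 5.2). It also fails at the special target of AF's four phase example, where $b^{1-2\gamma}$ is the exact order (Proposition 5.3).

Several tools are borrowed (Appendix A). Selecting on one sample and testing on another is standard in safe policy improvement (Thomas et al., 2015), and our lower bounds use the usual change of measure. The geometric step is modeled on bounds for the Gaussian perimeter of convex sets (Ball, 1993; Nazarov, 2003). What we add is the threshold inequality for multinomial observations, the sample size it yields, and the constructions showing that this size is optimal.

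## 2 CERTIFICATES AT A FINITE INTERFACE

An interface consists of a finite latent space $\Omega$, a reference law $p_0>0$ with least mass $p_{\min}$, and a known column stochastic channel $K$ with $m\ge2$ outcomes. The feasible targets form the polytope $\mathcal R=K\Delta(\Omega)$. For a positive law $q$ and $r\in\mathcal R$, the worst world gain is
$$\Gamma(q;r)=\min_{p\in\Delta(\Omega):\,Kp=r}\mathbb E_p\log(q/p_0).$$

**Budgets.** The trust cost is $D(q)=\mathrm{KL}(q\|p_0)$. The audit is $\mathcal B(q)=\mathrm{KL}(q\|\pi_{Kq})\le D(q)$, where $\pi_r$ is the law closest to $p_0$ in relative entropy among those with observed law $r$. Given a compact set $\mathcal Q\ni p_0$ of positive laws, put
$$\mathcal A=\{q\in\mathcal Q:D(q)\le b,\ \mathcal B(q)\le\beta\},\qquad G(r)=G(b,\beta;r)=\max_{q\in\mathcal A}\Gamma(q;r).$$
We set $G(r)=0$ for $r\notin\mathcal R$. Sections 3 and 4 use the budgets only through the compact set $\mathcal A\ni p_0$.

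**Validity.** A *certificate* is a possibly randomized rule that maps independent observations $Y_1,\dots,Y_n\sim r$ to a pair $(\hat q,\hat g)\in\mathcal A\times[0,\infty)$. It is *valid at level $\eta$* if
$$\mathbb P_r\{\Gamma(\hat q;r)<\hat g\}\le\eta\qquad\text{for every }r\in\mathcal R.$$
AF's certificate maximizes the worst gain over an $\ell_1$ confidence ball. Its Theorem H.1 and equation (71) give $\hat g\ge G/2$ at small budgets, with probability at least $1-\eta$, once
$$n\ \ge\ 256\,H_K^2\,\big[m\log2+\log(1/\eta)\big]\Big(\frac{\sqrt b}{p_{\min}G}\Big)^2, \tag{1}$$
where $H_K$ is a Hoffman constant of the channel.

**Typical targets.** Fix weights $w\in[1,\infty)^m$ with sum $W$. Under $\mathbb P_w$, the target $r$ has the Dirichlet law $\mathrm{Dir}(w)$ and the observations are drawn from $r$. The uniform law has $w=\mathbf 1$ and $W=m$. Larger weights describe smaller random perturbations of a chosen center.

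For a partition channel every target is feasible. For another channel of full row rank, conditioning on feasibility divides our probability bounds by $\mathbb P_w(\mathcal R)>0$. A channel of lower rank should first be reduced: keep outcomes whose rows complete the all ones row to a basis of the row space, and merge the rest. This changes no fiber, gain or audit.

## 3 A CERTIFICATE WHOSE POWER IS FREE OF SCALE

Call $f\in\mathbb R^m$ a *payoff* of $q$ if $K^\top f\le\log(q/p_0)$ coordinatewise. Then $\langle f,r\rangle\le\Gamma(q;r)$ on $\mathcal R$. Duality gives a compact set $\mathcal F$ of such pairs $(q,f)$, with $q\in\mathcal A$, over which the maximum of $\langle f,r\rangle$ is $G(r)$ for every $r\in\mathcal R$ (Appendix C). Write $V_x(f)$ for the variance of $f$ under a law $x$, and $\operatorname{osc}f=\max f-\min f$.

**The rule.** Put $k=\lfloor n/2\rfloor$ and $z=128\log(2/\eta)/k$.

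1. From the counts $N_y$ of the first $k$ observations, form $\bar r=(w+N)/(W+k)$.
2. Choose $(q,f)\in\mathcal F$ maximizing
$$\langle f,\bar r\rangle-\sqrt{zV_{\bar r}(f)}-z\operatorname{osc}f, \tag{2}$$
and call the maximum $c$. If $c\le0$ or $z>1$, return $(p_0,0)$.
3. Put $u=z(f-c\mathbf 1)/(\langle f,\bar r\rangle-c)$. Return $(q,c)$ if
$$\prod_{i=k+1}^{2k}(1+u_{Y_i}/8)\ge1/\eta, \tag{3}$$
and otherwise return $(p_0,0)$.

The penalty in (2) makes no allowance for the number of outcomes or updates. Validity comes from the test (3) alone.

**Theorem 3.1** (Thresholds are rarely missed). *There is an absolute constant $C$ with the following property. For every interface, compact $\mathcal A\ni p_0$, $w\in[1,\infty)^m$, $n\ge2$ and $\eta\in(0,1)$, the rule is valid at level $\eta$. Moreover, there is an event $\mathcal E$ with $\mathbb P_w(\mathcal E)\ge1-\eta$ such that, for every $t\ge0$,*
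$$\mathbb P_w\big(\mathcal E\cap\{\hat g\le t<G(r)\}\big)\le C\sqrt{\frac{mW\log(2/\eta)}{n}}. \tag{4}$$

The case $t=0$ needs no gap assumption. For a uniform target and fixed error probabilities, $O(m^2)$ observations typically certify a strict improvement whenever one exists, however small it is.

The proof works with the convex set of targets at which no payoff exceeds $t$. In a suitable gauge, a shell of width $s$ around this set has probability $O(ms)$. The mean of $\bar r$ differs from $r$ only by a contraction of size $W/(W+k)$ toward the prior mean. Jensen's inequality, applied once given the target and once given the data, turns this small bias into a bound $O(Wz/s)$ on errors beyond the shell. Balancing the two terms gives (4) (Appendices B and C).

For a window $[g_1,g_2]\subset(0,\infty)$, write $\Lambda=\log(g_2/g_1)$ and
$$\mathsf{Miss}=\{g_1\le G(r)\le g_2,\ \hat g<(1-\epsilon)G(r)\}.$$

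**Corollary 3.2** (A squared logarithm suffices). *Let $\Lambda\ge1$, $0<\epsilon\le1/2$ and $0<2\eta\le\delta\le1$. For an absolute constant $C'$, the rule has $\mathbb P_w(\mathsf{Miss})\le\delta$ whenever*
$$n\ \ge\ C'\,\frac{mW\Lambda^2\log(1/\eta)}{\epsilon^2\delta^2}. \tag{5}$$

*Proof.* On $\mathsf{Miss}$, every $t\in[(1-\epsilon)G,G)$ satisfies $\hat g\le t<G$. This interval lies in $[g_1/2,g_2]$ and has measure at least $\epsilon$ under $dt/t$. Integrating (4) gives
$$\mathbb P_w(\mathcal E\cap\mathsf{Miss})\le\frac{2C\Lambda}{\epsilon}\sqrt{\frac{mW\log(2/\eta)}{n}}. \tag{6}$$
Condition (5) makes this at most $\delta/2$, and $\mathbb P_w(\mathcal E^c)\le\delta/2$. □

Pinsker's inequality gives $G\le\sqrt b/p_{\min}$. All gains of at least $g$ are therefore covered by
$$\Lambda=\max\Big\{1,\ \log\frac{\sqrt b}{p_{\min}\,g}\Big\}.$$
The ratio that is squared in (1) enters (5) only through its logarithm.

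## 4 THE MATCHING LOWER BOUND

No factor in (5) can be improved uniformly over sets of updates, even for a partition into pairs.

**Theorem 4.1** (Every factor is necessary). *Let $W\ge m\ge2$ and $w=(1,\dots,1,W-m+1)$. Let $\Lambda\ge1$, $0<\epsilon\le1/2$, $0<\delta\le1/80$, $0<\eta\le1/16$ and $0<b\le1$, and put*
$$g_2=\frac{5\delta\sqrt b}{(m-1)W\Lambda},\qquad g_1=e^{-\Lambda}g_2 .$$
*Take the uniform reference on $2m$ states and the partition into $m$ pairs. There is a set $\mathcal A$, consisting of $p_0$ and $m-1$ compact analytic arcs with trust cost and audit at most $b$, on which every certificate valid at level $\eta$ has $\mathbb P_w(\mathsf{Miss})>\delta$ whenever*
$$n<\frac{mW\Lambda^2\log(1/\eta)}{51200\,\epsilon^2\delta^2}.$$

For $\delta\le1/80$ and $\eta\le\delta/2$, the optimal sample size over all interfaces, sets of updates and weights of sum $W$ is thus given by (5) up to absolute constants. The case $W=m$ is the uniform target.

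In the construction, the gain depends on the rarest of the first $m-1$ outcomes, whose probability is typically of order $1/(mW)$. Hidden states let the updates trace the tangents of a steep exponential in that probability. The gain then crosses the whole window on a set of targets of mass about $\delta$. Certifying it requires locating the rare probability to relative accuracy $\epsilon\delta/\Lambda$ (Appendix D).

**The confidence ball is suboptimal.** On this family, AF's certificate returns zero for every sample when $n\le m(m-1)^2W^2$ (Appendix D). For a uniform target this is order $m^5$, against $m^2$ in (5).

## 5 WHAT TAME GEOMETRY DECIDES

Write a positive law as $q_h\propto p_0e^h$ with $\mathbb E_{p_0}h=0$. Assumption 2.1 of AF requires the available scores $h$ to form a compact subanalytic set containing zero, inside a neighborhood of zero where both costs are analytic. The family of Theorem 4.1 satisfies it for small $b$, but changes with the parameters. When the set is held fixed, the dependence on the budgets disappears.

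**Corollary 5.1** (A sample size independent of the budgets). *Fix an interface, weights $w\in[1,\infty)^m$ and a set $\mathcal Q$ satisfying that assumption. There is a constant $C_*$, depending only on these, such that for all $b,\beta\ge0$, $0<\epsilon\le1/2$ and $0<2\eta\le\delta\le1/2$, the rule satisfies*
$$\mathbb P_w\{\hat g<(1-\epsilon)G(b,\beta;r)\}\le\delta\qquad\text{whenever}\qquad n\ge C_*\frac{\log^2(1/\delta)\log(1/\eta)}{\epsilon^2\delta^2}.$$

The next two examples show that both the subanalytic assumption and the averaging over targets are needed. Both use independent uniform signs as the reference, observe $X,Y$, and set $\beta=b^4$. A certificate *retains half* at $r$ if $\mathbb P_r\{\hat g\ge G(r)/2\}\ge1/2$.

**Proposition 5.2** (One exponential restores the squared logarithm). *With one hidden sign $\xi$ and a fixed $t_0>0$, take the scores*
$$h=tX+t\theta Y+t^{2+\theta}\xi,\qquad 0\le t\le t_0,\quad 0\le\theta\le1.$$
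*Fix a positive target with $0<\mathbb E_rX<-\mathbb E_rY$, and put $\theta_r=-\mathbb E_rX/\mathbb E_rY$. As $b\downarrow0$,*
$$G(b,b^4;r)\asymp\frac{b^{2/(2+\theta_r)}}{\log(1/b)}.$$
*For all small $b$, every certificate that is valid at level $\eta\le1/16$ and retains half at $r$ uses $n\ge c_r\log^2(1/b)\log(1/\eta)$, where $c_r>0$.*

This set is compact and definable in the real exponential field, which is o-minimal (Wilkie, 1996). Its frontier has a logarithmic factor and, at almost every such target, an irrational exponent. Hence neither Corollary 5.1 nor the monomial envelope of AF's Theorem 3.1 extends to all o-minimal sets.

**Proposition 5.3** (The polynomial order is attained). *With two hidden signs, take AF's four phase example*
$$h=sX+tY+(s^2-t^3)\xi_1+t^4\xi_2$$
*on a small compact neighborhood of $(s,t)=0$. Take the product target with means $(\mu,0)$, $0<\mu<1$, at which $G(b,b^4;r)\asymp b^{3/4}$. For all small $b$, every certificate that is valid at level $\eta\le1/16$ and retains half at this target uses $n\ge c\,b^{-1/2}\log(1/\eta)$, where $c>0$.*

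Here $b^{-1/2}=b^{1-2\gamma}$ with $\gamma=3/4$, so the order of (1) cannot be improved at all targets. Appendix E proves the three statements.

## 6 SCOPE AND OUTLOOK

The power guarantees average over targets, and the set of difficult targets may change with the budgets. Our rule certifies one update chosen from half of the data, whereas AF's confidence event covers all updates and budgets at once. The maximization in (2) need not be tractable. The constants are not optimized: the proof gives $C=10^6$ in (4).

The lower bound uses weights equal to one, which make some outcomes very rare. A better dependence on $m$ may be possible when all weights are larger. We also do not determine the optimal rate for a target drawn uniformly from the feasible polytope of a noisy channel.

## A Related work

**Certified improvement.** The interface, both budgets and the benchmark (1) come from AF. Our rule combines the sample splitting of Thomas et al. (2015), the variance penalty of Maurer & Pontil (2009), and a betting test of the kind studied by Waudby-Smith & Ramdas (2024). Bastani et al. (2026) bound the cost of finding an improving policy under a lower bound on treatment effects. Theorem 3.1 assumes no such gap.

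**Complexity at a fixed instance.** Degenne & Koolen (2019) and Poiani et al. (2026) characterize the cost of finding one of many correct answers as the error probability vanishes. Wang (2026) and Ahadi & Paynabar (2026) give change of measure lower bounds for certifying policy improvements and robust decisions. These bounds depend on a divergence from the given instance to its alternatives, which can be arbitrarily small. We bound how often an instance is difficult, uniformly over sets of actions.

Yang & Yuan (2026) express the local additive regret of linear stochastic optimization as a Jensen gap of a support function. Lemma B.3 also bounds a Jensen gap, but for a normalized function and uniformly over all such problems.

**Random instances and perimeters.** Averaging over a perturbed instance is the viewpoint of smoothed analysis (Spielman & Teng, 2004). Beier & Vöcking (2006) show that near ties and near violations are unlikely in perturbed binary programs. Ball (1993) and Nazarov (2003) determine the order of the largest Gaussian perimeter of a convex set, and Livshyts (2019) treats other measures. Klivans et al. (2008) connect perimeter with noise sensitivity and learning. Our normalization (8) follows Nazarov's idea of treating a face according to its offset from the center. Here the noise is multinomial, its covariance depends on the target, and the rule must find a violated constraint with enough margin to certify it.

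## B The crossing inequality

For a nonempty compact $F\subset\mathbb R^m$ and $z>0$, define
$$\overline G(x)=\max_{f\in F}\langle f,x\rangle,\qquad \underline G(x)=\max_{f\in F}\Big[\langle f,x\rangle-\sqrt{zV_x(f)}-z\operatorname{osc}f\Big].$$

**Proposition B.1.** *Let $w\in[1,\infty)^m$ and $r\sim\mathrm{Dir}(w)$. Let $\bar r$ be the posterior mean after $k\ge1$ observations, and let $z\ge1/k$. For every real $t$,*
$$\mathbb P\{\underline G(\bar r)\le t<\overline G(r)\}\le4\cdot10^4\sqrt{mWz}. \tag{7}$$

### B.1 Standard facts and normalization

We use three facts.

- **(F1)** A log-concave density $\rho$ on $\mathbb R$ with mean zero and variance one satisfies $\rho\le1$, $\rho(0)\ge1/8$ and $\int_0^\infty\rho\ge1/e$ (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5).
- **(F2)** A log-concave law on $\mathbb R$ with variance $\sigma^2$ has Poincaré constant at most $12\sigma^2$ (Bobkov, 1999). By tensorization, $\operatorname{Var}g(Z)\le12\,\mathbb E\sum_y\sigma_y^2(\partial_yg)^2$ for independent such coordinates and Lipschitz $g$.
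- **(F3)** We may write $r=Z/S$, where the $Z_y\sim\mathrm{Gamma}(w_y,1)$ are independent and $S=\sum_yZ_y$ is independent of $r$. Each $Z_y$ is log-concave, with mean and variance $w_y$. The posterior is $\mathrm{Dir}((W+k)\bar r)$. Under it, $\langle a,r\rangle$ is log-concave with mean $\langle a,\bar r\rangle$ and variance $V_{\bar r}(a)/(W+k+1)$.

We may assume that $F$ is finite. Indeed, take increasing finite subsets $F_j$ with dense union. The events $\{\underline G_F(\bar r)\le t<\overline G_{F_j}(r)\}$ increase to the event in (7), and each is contained in the corresponding event for $F_j$.

Rescale each nonzero vector $f-t\mathbf 1$, $f\in F$, by a positive factor to obtain a vector $a$ with
$$\Big(\sum_yw_ya_y^2\Big)^{1/2}+\big(-\langle a,w\rangle\big)_+=1. \tag{8}$$
In particular, $|a_y|\le w_y^{-1/2}\le1$ and $\langle a,w\rangle\ge-1$. On $\mathbb R^m$, let $d(x)$ be the maximum of zero and the numbers $\langle a,x\rangle$. Call $a$ *active* at $x$ if it attains this maximum. Put
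$$U=d(Wr),\qquad \bar U=d(W\bar r),\qquad M=\mathbb EU.$$
Then $\overline G(r)>t$ exactly when $U>0$. Homogeneity gives $d(Z)=(S/W)U$, so $\mathbb E\,d(Z)=M$.

### B.2 A thin shell has little mass

**Lemma B.2.** *For every $s>0$, $\ \mathbb P\{0<U\le s\}\le2240\,ms/(1+M)$.*

*Proof.* **A density bound.** Every $\rho$ as in (F1) satisfies
$$(1+|x|)\rho(x)\le28\Big(\int_{x-3}^{x+3}\rho\Big)^{1/2}. \tag{9}$$
For $|x|\le1$, the left side is at most two and the integral is at least $3/4$ by Chebyshev's inequality. For $|x|\ge1$, log-concavity and (F1) give $\rho\ge\rho(x)/8$ between $0$ and $x$. The integral is therefore at least $\rho(x)/8$, and unit variance gives $|x|^3\rho(x)\le24$. Hence $(1+|x|)^2\rho(x)^2\le96\rho(x)\le768\int_{x-3}^{x+3}\rho$, which proves (9).

**Concentration.** By (F2) and (8), $\operatorname{Var}d(Z)\le12$. Chebyshev's inequality gives
$$\mathbb P\{d(Z)\le(M-1)/2\}\le48/(1+M)^2. \tag{10}$$
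Treating $M\le9$ and $M>9$ separately, we obtain $\mathbb P\{d(Z)\le4\}^{1/2}\le10/(1+M)$.

**Coordinate lines.** Let $s\le1$. Almost surely on $\{d(Z)>0\}$, the gradient of $d$ is the active vector $a$, and $-\langle a,w\rangle\le\langle a,Z-w\rangle$. So (8) gives
$$1\le\sum_y|\partial_yd(Z)|\,\big(\sqrt{w_y}+|Z_y-w_y|\big). \tag{11}$$

Fix $y$ and all the other coordinates, and write $\varphi(x)$ for $d$ as a function of the $y$th. It is convex, so
$$\int\mathbf 1\{0<\varphi\le s\}\,|\varphi'|\,dx\le2s .$$
It is also $w_y^{-1/2}$-Lipschitz. Thus $\varphi\le4$ within distance $3\sqrt{w_y}$ of any point $x$ with $\varphi(x)\le s$. At such a point, (9) applied to the standardized density of $Z_y$ shows that its density $\pi_y$ obeys
$$\big(\sqrt{w_y}+|x-w_y|\big)\pi_y(x)\le28\,\mathbb P\{d(Z)\le4\mid Z_{-y}\}^{1/2}.$$
Multiply (11) by $\mathbf 1\{0<d(Z)\le s\}$, take expectations, and apply Jensen's inequality to the square root. This gives
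$$\mathbb P\{0<d(Z)\le s\}\le56\,ms\,\mathbb P\{d(Z)\le4\}^{1/2}\le\frac{560\,ms}{1+M}. \tag{12}$$

The final bound in (12) also holds for $s>1$. It is trivial if $s\ge(1+M)/4$. Otherwise $M>3$ and $s\le(M-1)/2$, so (10) applies.

Finally, $S$ is independent of $U$, and $\mathbb P\{S\le2W\}\ge1/2$ by Markov's inequality. Hence $\mathbb P\{0<U\le s\}\le2\,\mathbb P\{0<d(Z)\le2s\}$. □

### B.3 Small bias forces small posterior fluctuation

Put $\phi(x)=x-1-\log x\ge0$ and $\tau=W/(W+k)\le Wz$.

**Lemma B.3.** *For every $s>0$,*
$$\mathbb E\,\phi\Big(\frac{s+U}{s+\bar U}\Big)\le\frac{\tau(1+M)}{s}.$$

*Proof.* The function $\chi(v)=v-s\log(1+v/s)$ is convex, nondecreasing and 1-Lipschitz on $[0,\infty)$. In particular $\chi\circ d$ is convex.

First condition on the target. We have $\mathbb E[W\bar r\mid r]=(1-\tau)Wr+\tau w$. At this point $d$ is at least $(1-\tau)U-\tau$. This is trivial if $U=0$, and otherwise follows by using a vector active at $r$ and $\langle a,w\rangle\ge-1$. Jensen's inequality now gives $\mathbb E[\chi(\bar U)\mid r]\ge\chi(U)-\tau(1+U)$. Hence
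$$\mathbb E[\chi(U)-\chi(\bar U)]\le\tau(1+M).$$

Next condition on the data. Convexity of $d$ gives $\mathbb E[U\mid\text{data}]\ge\bar U$, so $\mathbb E[\chi'(\bar U)(U-\bar U)]\ge0$. The lemma follows from the identity
$$\chi(U)-\chi(\bar U)-\chi'(\bar U)(U-\bar U)=s\,\phi\Big(\frac{s+U}{s+\bar U}\Big).\qquad\square$$

### B.4 Proof of Proposition B.1

We may assume $mWz\le1$. Choose $s=4(1+M)\sqrt{Wz/m}$, so that $s\ge4Wz$. The event in (7) is contained in the union of
$$E_1=\{0<U\le3s\},\qquad E_2=\{U>3s,\ \bar U\le s\},\qquad E_3=\{\bar U>s,\ \underline G(\bar r)\le t\}.$$
Lemma B.2 gives $\mathbb P(E_1)\le6720\,ms/(1+M)$. On $E_2$ the ratio in Lemma B.3 exceeds two, and $\phi(2)>1/4$. Thus $\mathbb P(E_2)\le4Wz(1+M)/s$.

The event $E_3$ depends only on the data. On it, let $a$ be active at $\bar r$. The variable $H=W\langle a,r\rangle$ satisfies $H\le U$ and has posterior mean $\bar U$. Let $\sigma$ be its posterior standard deviation, and put $R=\sqrt{z(W+k+1)}\ge1$. Since $\underline G(\bar r)\le t$ and $\operatorname{osc}a\le2$, fact (F3) gives
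$$\bar U\le W\sqrt{zV_{\bar r}(a)}+2Wz=R\sigma+2Wz\le R\sigma+\bar U/2.$$
Consequently $\sigma\ge\bar U/(2R)\ge(s+\bar U)/(4R)$.

By (F1), $H\ge\bar U+\sigma/10$ with posterior probability at least $1/e-1/10>1/4$. In that case the ratio in Lemma B.3 is at least $1+1/(40R)$. Since $\phi(1+x)\ge x^2/3$ on $[0,1/2]$, the posterior mean of $\phi$ is at least $1/(19200R^2)$ on $E_3$. Using $R^2\tau\le2Wz$, we obtain
$$\mathbb P(E_3)\le38400\,Wz(1+M)/s .$$
With our choice of $s$, the three bounds sum to $(26880+9601)\sqrt{mWz}$. □

## C Proof of Theorem 3.1

**A compact set of payoffs.** Put $v=\log(q/p_0)$. For $r\in\mathcal R$, linear programming duality gives
$$\Gamma(q;r)=\max\{\langle f,r\rangle:K^\top f\le v\}.$$
The optimal set contains a minimal face of the dual polyhedron. Such a face has the form $\{f:K_I^\top f=v_I\}$ for a set $I$ of columns. Its point of least norm is bounded by $\|v\|_2$ times the largest norm of the finitely many pseudoinverses of the $K_I^\top$.

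Since $v$ is bounded on $\mathcal A$, we may take for $\mathcal F$ all pairs $(q,f)$ with $q\in\mathcal A$, $K^\top f\le v$ and $f$ in a sufficiently large closed ball. The radius enters no estimate. Let $F$ be the set of payoffs in $\mathcal F$, so that $\overline G=G$ on $\mathcal R$ and $c=\underline G(\bar r)$.

If $z>1$, the rule is trivially valid and (4) holds with $\mathcal E$ the whole space. Assume $z\le1$ from now on.

**The test is well defined.** Every payoff satisfies $\langle f,Kp_0\rangle\le\mathbb E_{p_0}\log(q/p_0)\le0$. So if $c>0$, the selected $f$ is not constant, and
$$\langle f,\bar r\rangle-c=\sqrt{zV_{\bar r}(f)}+z\operatorname{osc}f>0 .$$
It follows that
$$\langle u,\bar r\rangle=z,\qquad\langle u^2,\bar r\rangle\le z+z^2\le2z,\qquad|u_y|\le1+z\le2. \tag{13}$$

**Validity.** Fix $r\in\mathcal R$ and condition on the first half of the data. If $\Gamma(q;r)<c$, then $\langle u,r\rangle<0$. The product in (3) is nonnegative with mean at most one, so the test passes with probability at most $\eta$. The output $(p_0,0)$ is always correct.

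**The test rarely fails under $\mathbb P_w$.** Condition on a first half with $c>0$, and put $x_y=u_y/(8+u_y)$. Then $|x_y|\le|u_y|/6$ and $x_y\ge u_y/8-u_y^2/48$. By (13),
$$|x_y|\le1/3,\qquad\langle x,\bar r\rangle\ge z/12,\qquad\langle x^2,\bar r\rangle\le z/18 .$$
The vector $x'=x-(z/24)\mathbf 1$ therefore has $|x'_y|\le3/8$, $\langle x',\bar r\rangle\ge z/24$ and $\langle x'^2,\bar r\rangle\le z/18$.

Represent the posterior by independent Gamma variables with shapes $(W+k)\bar r_y$. Apply the exponential Markov inequality with parameter $3/8$, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives
$$\mathbb P\{\langle x,r\rangle\le z/24\mid\text{first half}\}\le\prod_y\big(1+\tfrac38x'_y\big)^{-(W+k)\bar r_y}\le e^{-(W+k)(z/64-z/128)}\le\eta/2 .$$

Given also $r$, the reciprocal of the product in (3) has mean $(1-\langle x,r\rangle)^k$. When $\langle x,r\rangle>z/24$, the test therefore fails with probability at most $\eta^{-1}e^{-kz/24}\le\eta/2$.

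Let $\mathcal E$ be the event that $c\le0$ or the test passes. We have shown $\mathbb P_w(\mathcal E)\ge1-\eta$. On $\mathcal E$, $\hat g=\max\{0,\underline G(\bar r)\}$. For $t\ge0$, the event in (4) is thus contained in that of (7). Since $1/k\le z\le384\log(2/\eta)/n$, Proposition B.1 proves (4) with $C=10^6$. □

## D Proof of the lower bound

**Lemma D.1** (Change of measure). *Let $r,r'\in\mathcal R$ and $G(r')<g$. If a certificate is valid at level $\eta\le1/16$ and $\mathbb P_r\{\hat g\ge g\}\ge1/2$, then $n\,\mathrm{KL}(r\|r')\ge\frac14\log(1/\eta)$.*

*Proof.* Validity at $r'$ gives $\mathbb P_{r'}\{\hat g\ge g\}\le\eta$. Data processing gives $n\,\mathrm{KL}(r\|r')\ge\frac12\log\frac1{4\eta}\ge\frac14\log\frac1\eta$. □

*Proof of Theorem 4.1.* Put
$$j=m-1,\qquad x_0=\frac1{8jW}\le\frac1{16},\qquad\kappa=80\delta\le1,\qquad\ell=\frac{\kappa x_0}{\Lambda}\le x_0,$$
so that $g_2=\ell\sqrt b/2$. The decreasing convex function $\varphi(x)=g_2e^{-(x-x_0)/\ell}$ maps $I=[x_0,(1+\kappa)x_0]$ onto $[g_1,g_2]$.

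**The updates.** For $y<m$ and $\xi\in I$, let $\mathbf 1_y$ be the indicator of outcome $y$ and set
$$\rho=\varphi(\xi)/\ell\le\sqrt b/2,\qquad\theta=\xi+\ell\le3x_0\le\frac3{8m},\qquad f=\rho(\theta\mathbf 1-\mathbf 1_y).$$
Then $\langle f,r\rangle=\varphi(\xi)+\varphi'(\xi)(r_y-\xi)$ is the tangent to $\varphi$ at $\xi$, evaluated at $r_y$. Since $\rho/2\le1-e^{-\rho}\le\rho$, the number
$$\zeta=1-\frac1m\sum_ie^{f_i}=1-e^{\rho\theta}\Big(1-\frac{1-e^{-\rho}}m\Big)$$
lies in $[0,\rho/m]$. On the states $(i,\pm)$, whose outcome is $i$, define the positive law
$$q(i,-)=\frac{e^{f_i}}{2m},\qquad q(i,+)=\frac{e^{f_i}+2\zeta}{2m}.$$
The worst world puts all its mass on the minus states, so $\Gamma(q;r)=\langle f,r\rangle$. Also $|q/p_0-1|\le2\rho\le\sqrt b$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathcal B(q)\le D(q)\le b$.

Let $\mathcal A$ consist of $p_0$ and all these laws. Tangents lie below $\varphi$, so for every target
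$$G(r)\le\max_{y<m}\varphi(r_y). \tag{14}$$

**The difficult targets.** Let $\mathcal T$ be the set where one of the first $j$ coordinates lies in $I$ and the other $j-1$ exceed $4x_0$. Calling that coordinate $x=r_y$, we have $G(r)=\varphi(x)\in[g_1,g_2]$ on $\mathcal T$.

The density of the first $j$ coordinates is proportional to $(1-\sum_{i<m}r_i)^{W-m}$. A shift and rescaling give $\mathbb P_w\{r_i>x_i\text{ for all }i<m\}=(1-\sum_ix_i)^{W-1}$. Therefore
$$\mathbb P_w(\mathcal T)=j\int_I(W-1)\big(1-x-4(j-1)x_0\big)^{W-2}dx\ \ge\ j\kappa x_0\,\frac W2\Big(1-\frac1{2W}\Big)^W\ge\frac\kappa{32}>2\delta .$$

**A nearby target with smaller gain.** For $r\in\mathcal T$, put $r'=(1-\lambda)r+\lambda\mathbf 1_y$ with $\lambda=2\epsilon\ell/(1-x)\le1/14$. Then $r'_y=x+2\epsilon\ell\le3x_0$, while the other coordinates among the first $j$ still exceed $3x_0$. By (14),
$$G(r')\le e^{-2\epsilon}G(r)<(1-\epsilon)G(r).$$
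The two targets have the same conditional law off $y$. The $\chi^2$ bound for two Bernoulli laws gives
$$\mathrm{KL}(r\|r')\le\frac{(2\epsilon\ell)^2}{r'_y(1-r'_y)}\le\frac{8\epsilon^2\ell^2}{x_0}=\frac{6400\,\epsilon^2\delta^2}{jW\Lambda^2}.$$
Since $j\ge m/2$, the assumed bound on $n$ gives $n\,\mathrm{KL}(r\|r')<\frac14\log(1/\eta)$. By Lemma D.1, $\mathbb P_r(\mathsf{Miss})>1/2$ at every $r\in\mathcal T$. Hence $\mathbb P_w(\mathsf{Miss})>\delta$. □

**The confidence ball on this family.** AF's ball has $\ell_1$ radius at least $\min\{2,\sqrt{m/n}\}$ around the empirical law. For $n\le m(m-1)^2W^2$, this radius is at least $6x_0$. For each $y$, the ball then contains a law whose $y$th coordinate is at least $3x_0\ge\theta$. Every update attached to $y$ has nonpositive gain at that law, so the certified gain is zero.

## E Proofs for Section 5

### E.1 Proof of Corollary 5.1

We use the preparation theorem (Lion & Rolin, 1997; see also Buggenhout et al., 2026, Theorem 2.10). The domain of a globally subanalytic function $g(v,x)$, with $x$ scalar, splits into finitely many cells. Each cell is either a graph over $v$ or carries a representation
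$$g=a(v)\,|x-\theta(v)|^\nu\,\upsilon(v,x),$$
where $a,\theta$ are globally subanalytic, $\nu$ is rational, and $|\upsilon|$ lies between two positive constants.

**Lemma E.1.** *Let $g(v,x)$ be globally subanalytic, with $x\in[0,1]^d$. There is $A\ge2$ such that the following holds for all $v$ and $0<\sigma\le1/2$. Outside a set of $x$ of Lebesgue measure at most $A\sigma$, the nonzero values of $|g(v,x)|$ lie in at most $A$ intervals of the form $[s,s\sigma^{-A}]$, $s>0$.*

*Proof.* The case $d=0$ is trivial. For $d\ge1$, prepare $g$ in $x_d$. For each $v$, the graph cells are null. From each other cell remove the points with $|x_d-\theta|<\sigma$, a set of measure at most $2\sigma$. On the remainder,
$$\sigma/3\le\frac{|x_d-\theta|}{1+|\theta|}\le1,$$
as one checks separately for $|\theta|\le2$ and $|\theta|>2$. Thus $|g|$ is within a factor $\sigma^{-O(1)}$ of $|a|(1+|\theta|)^\nu$, which does not involve $x_d$. Extend this function by zero off the base of the cell and apply the induction hypothesis. There are finitely many cells. □

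Under AF's assumption, both costs and the log normalizer $\psi(h)=\log\mathbb E_{p_0}e^h$ are analytic near a compact subanalytic set. Also $\Gamma(q_h;r)=\min_{Kp=r}\mathbb E_ph-\psi(h)$. Hence $G$ is globally subanalytic jointly in $(b,\beta,r)$.

Apply Lemma E.1 with $v=(b,\beta)$ and $x=(r_1,\dots,r_{m-1})$, extending $G$ by zero. The Dirichlet density is bounded. Taking $\sigma$ to be a small fixed multiple of $\delta$ therefore removes prior mass at most $\delta/4$. The remaining nonzero gains lie in at most $A$ windows, each with $\Lambda=A\log(1/\sigma)\ge1$. For a suitable $C_*$, the sum of (6) over these windows is at most $\delta/4$. Add $\mathbb P_w(\mathcal E^c)\le\delta/2$, and note that no loss is possible when $G=0$. □

### E.2 Proof of Proposition 5.2

Let $\mathcal J(u)=u\tanh u-\log\cosh u$. It is even, strictly increasing on $[0,\infty)$, at most $u^2/2$, and asymptotic to $u^2/2$ at zero. For a score $h=a_1X+a_2Y+\sum_ic_i\xi_i$, independence gives (AF, equation (32))
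$$\mathcal B=\sum_i\mathcal J(c_i),\qquad D=\mathcal J(a_1)+\mathcal J(a_2)+\mathcal B,\qquad\Gamma=a_1\mathbb E_rX+a_2\mathbb E_rY-\sum_i|c_i|-\psi(h), \tag{15}$$
where $\psi(h)\ge0$ is the sum of $\log\cosh$ over all the coefficients.

Define $v>0$ by $\mathcal J(v)=b^4$, so $v\sim\sqrt2\,b^2$. Put $L=\log(1/v)$ and $\mu=-\mathbb E_rY$. The audit constraint reads $t\le v^{1/(2+\theta)}$. For small $b$ it implies $t\le t_0$ and $D\le v^{2/3}+b^4\le b$, so it is the only constraint. Writing $\Delta=\theta_r-\theta$, we have
$$t\mu\Delta-3t^2\le\Gamma\le t\mu\Delta .$$
For $\Delta>0$, the difference $\frac1{2+\theta}-\frac1{2+\theta_r}$ lies in $[\Delta/9,\Delta/4]$.

Every feasible update with $\Delta>0$ thus has $\Gamma\le\mu v^{1/(2+\theta_r)}\Delta e^{-L\Delta/9}$. Conversely, $\Delta=1/L$ permits $t\ge e^{-1/4}v^{1/(2+\theta_r)}$, and the term $3t^2$ is negligible. For small $b$,
$$\frac{\mu\,v^{1/(2+\theta_r)}}{2L}\le G(r)\le\frac{9\mu\,v^{1/(2+\theta_r)}}{L}. \tag{16}$$
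This proves the stated order. The threshold on $b$ for the upper bound does not depend on the target.

Now put $r'(x,y)=r(x,y)-10\mu x/L$, which is a positive law for small $b$. It has the same $\mu$, and $\theta_{r'}=\theta_r-40/L$. By (16),
$$G(r')\le18e^{-40/9}G(r)<G(r)/2.$$
Since $r$ is positive, $\mathrm{KL}(r\|r')=O(L^{-2})$. Lemma D.1 completes the proof. □

### E.3 Proof of Proposition 5.3

The order $G(b,b^4;r)\asymp b^{3/4}$ is Proposition E.1 of AF with $k=\alpha=4$. By (15), every feasible update has $|t|\le A\sqrt b$ and $|s^2-t^3|\le A^2b^2$, for a constant $A$.

Let $r'$ be the product target with means $(\mu,-\lambda)$, where $\lambda=\sqrt A\,b^{1/4}$. Then $\Gamma(q_h;r')\le\mu s-\lambda t$, and there are two cases.

- If $t\ge0$, then $|s|\le t^{3/2}+Ab$ and $t^{3/2}\le\lambda t$. The gain is at most $Ab$.
- If $t<0$, then $s^2+|t|^3\le A^2b^2$. The gain is $O(b+b^{1/4}b^{2/3})$.

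Hence $G(r')=O(b^{11/12})$, which is below $G(r)/2$ for small $b$. Finally, $\mathrm{KL}(r\|r')=-\frac12\log(1-\lambda^2)=O(b^{1/2})$, and Lemma D.1 gives the claim. □
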